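\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Convergence Proof for Byzantine Resilient\\ Non-Convex SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the algorithm of Khanduri, Bulusu, Sharma and Varshney, which minimizes a smooth non-convex expectation using one server and $K$ workers, a minority of which may be Byzantine. We give a short, self-contained proof of their convergence theorem. The inner loop is handled by one descent inequality, which telescopes when averaged over the geometric epoch length. The Byzantine filter is handled by one deterministic inequality, whose right-hand side involves only the honest workers. The algorithm and its step size are unchanged. The resulting bound has smaller constants than the original and holds for every batch size.
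\end{abstract}

\section{Introduction}
Stochastic variance-reduced gradient (SVRG) methods periodically compute a gradient over a large batch, and this task is easy to hand to a group of workers. If some workers are Byzantine, the server must filter their replies, and it is left with a biased gradient. \citet{Khanduri} proved that such a scheme converges on non-convex problems at a rate that does not depend on the dimension. Their result is short to state, but its proof is long and rests on ten lemmas. In this note we prove it from first principles with three short ones.

\paragraph{Related Work:} The proof in \citet{Khanduri} is the only earlier proof of this theorem that we know. Its optimization part follows the analysis of the stochastically controlled stochastic gradient method by \citet{Lei}. An identity for geometric random variables is applied three times: to the objective, to the squared displacement, and to the inner product of the displacement with the bias. A separate recursion then shows that the expectations involved are finite. The filter is analyzed by nested conditioning on three events and their complements. Later, \citet{Fan} adapted the algorithm to reinforcement learning, and \citet{Gorbunov} and \citet{Jordan} studied Byzantine resilient methods with other estimators and aggregation rules.

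Simpler analyses exist for related methods without Byzantine workers. \citet{LiLi} allow an inexact batch gradient but fix the epoch length. \citet{Qian} refresh the batch gradient at random times but require it to be exact. Both output a random inner iterate from a fixed number of steps, whereas here the output is the endpoint of a random epoch.

We borrow several tools. The potential ``objective plus squared distance to the snapshot'' is from \citet{Reddi}. It appears with a constant weight in \citet{Qian}, whose argument is the closest to our one-step estimate, and also inside the finiteness lemma of \citet{Khanduri}. Expanding the descent term by polarization is standard; see \citet[Lemma~2]{PAGE}. The majority argument for the vector median is from \citet{Alistarh}. Lemma~\ref{lem:tail} is a known inequality \citep{Pinelis}; see also \citet{KS}. We reprove it, using Pinelis's $\cosh$ moment and the chord argument of \citet{Hoeffding}, so that no step rests on a citation.

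\paragraph{Contributions:}
\begin{itemize}
\item We analyze an epoch with one telescoping sum (Lemma~\ref{lem:epoch}). The potential may grow by a factor $1+1/B$ per step, and this cancels the probability $B/(B+1)$ that the epoch continues. The geometric identity, the two lemmas on inner products with the bias, and the finiteness lemma all become unnecessary.
\item We bound the error of the filter pointwise, before taking any expectation (Lemma~\ref{lem:filter}). This removes all conditioning on the behavior of the filter.
\item We obtain the full theorem, with the constants $(12,32,2176)$ lowered to $(6,4,98)$ and with no lower bound on the batch size (Theorem~\ref{thm:main}).
\end{itemize}

\section{Model and Assumptions}
The model is that of \citet{Khanduri}. A server node (SN) and $K$ worker nodes (WNs) can each sample from a distribution $\mathcal D$. Their goal is
\[
\min_{x\in\mathbb R^d} f(x)=\E_{\xi\sim\mathcal D}f(x;\xi),
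\]
where $\E\nabla f(x;\xi)=\nabla f(x)$ and $f^*=\inf f>-\infty$. No convexity is assumed. The honest WNs form an unknown set $\G\subseteq[K]$ with $|\G|\ge(1-\alpha)K$, where $0\le\alpha<1/2$.

\begin{assump}[Gradient Lipschitz continuity]\label{ass:lip}
The gradients of $f$ and of every $f(\cdot\,;\xi)$ are $L$-Lipschitz, where $L>0$.
\end{assump}

\begin{assump}[Bounded variance]\label{ass:var}
The bound $\|\nabla f(x;\xi)-\nabla f(x)\|\le\V$ holds for all $x$ and $\xi$.
\end{assump}

\begin{remark}
Under the name of Assumption~\ref{ass:lip}, \citet{Khanduri} display its usual consequence $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. Their proof, like ours, also uses the Lipschitz property itself.
\end{remark}

We call a random point $x$ \emph{$\epsilon$-stationary} if $\E\|\nabla f(x)\|^2\le\epsilon$.

\section{Algorithm}
We restate the algorithm of \citet{Khanduri}, writing its two filtering rules as one rule at two scales. Given a batch size $B$ and $\delta\in(0,1)$, set
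\[
C=2\log\frac{2K}{\delta},\qquad \rho=\V\sqrt{\frac CB},\qquad q=\frac{B}{B+1}.
\]
Their threshold $\mathfrak T_\mu$ equals $2\rho$.

\paragraph{Byzantine Filtering Step:} Suppose that the SN has received messages $\mu_t^{(1)},\dots,\mu_t^{(K)}$. At scale $r$, it picks as a \emph{median} any message $\mu_t^{(j)}$ that has more than $K/2$ of the messages within distance $2r$. It then keeps the nodes in
\[
\F_t(r)=\big\{k\in[K]:\|\mu_t^{(k)}-\mu_t^{(j)}\|\le4r\big\}.
\]
If there is no median, then $\F_t(r)=\emptyset$.

\begin{framed}
\noindent\textbf{Algorithm 1} \citep{Khanduri}. Given $\tilde x_0$ and a step size $\eta$, repeat for $t=1,\dots,T$:
\begin{enumerate}
\item The SN broadcasts $x_0^t=\tilde x_{t-1}$. Each $k\in\G$ replies with $\mu_t^{(k)}=\frac1B\sum_{i=1}^B\nabla f(x_0^t;\xi_{t,i}^{(k)})$. The other WNs reply with arbitrary vectors.
\item The SN takes $\G_t=\F_t(\rho)$ if this set has at least $(1-\alpha)K$ elements, and $\G_t=\F_t(\V)$ otherwise. It computes $\mu_t=\frac1{|\G_t|}\sum_{k\in\G_t}\mu_t^{(k)}$.
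\item The SN draws $N_t$ with $\Prob[N_t=n]=q^n/(B+1)$ for $n\ge0$. For $0\le n<N_t$ it computes
\begin{equation}\label{eq:update}
v_n^t=\nabla f(x_n^t;\xi_n^t)-\nabla f(x_0^t;\xi_n^t)+\mu_t,\qquad x_{n+1}^t=x_n^t-\eta v_n^t.
\end{equation}
It then sets $\tilde x_t=x^t_{N_t}$.
\end{enumerate}
\textbf{Output:} $\tilde x_a$, where $a$ is drawn uniformly from $\{1,\dots,T\}$.
\end{framed}

Each sample $\xi\sim\mathcal D$, each length $N_t$ and the index $a$ is drawn independently of everything before it. The Byzantine messages and the choice of median may depend on the whole past, including the honest samples of the current epoch.

\section{Convergence Guarantees}
Write $\Delta=\E[f(\tilde x_0)-f^*]$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:var} hold. For any $B\ge1$, run Algorithm~1 with $\eta=\frac1{3LB^{2/3}}$ and $0<\delta\le\frac1{25KB}$. Then
\begin{equation}\label{eq:main}
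\E\|\nabla f(\tilde x_a)\|^2\le\frac{6L\Delta}{TB^{1/3}}+\frac{4\V^2}{(1-\alpha)KB}+\frac{98\alpha^2\V^2C}{B}.
\end{equation}
\end{theorem}

The main theorem of \citet{Khanduri} has the same hypotheses, together with $B\ge16$ and $\mathrm e^{\frac{\delta B}{2(1-2\delta)}}\le\frac{2K}\delta\le\mathrm e^{B/2}$. It gives the bound
\[
\frac{12L\Delta}{TB^{1/3}}+\frac{32\V^2}{(1-\alpha)^2KB}+\frac{2176\alpha^2\V^2C}{(1-\alpha)^2B}.
\]
This dominates \eqref{eq:main} term by term, so their theorem follows from Theorem~\ref{thm:main}. We also recover their complexity bound. We state it in the range where their batch size, of order $(1/K+\alpha^2)/\epsilon$, is at least of order one.

\begin{corollary}\label{cor:cost}
Treat $L$, $\Delta$ and $\V$ as positive constants, and let $0<\epsilon\le1/K+\alpha^2$. For suitable $B$, $\delta$ and $T$, the output is $\epsilon$-stationary, and the SN and each honest WN compute
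\[
\tilde O\left(\frac1{\epsilon^{5/3}K^{2/3}}+\frac{\alpha^{4/3}}{\epsilon^{5/3}}\right)
\]
gradients in expectation. The logarithmic factors suppressed by $\tilde O$ are absent when $\alpha=0$.
\end{corollary}

Both proofs are in Appendix~\ref{app}.

\section{Conclusion}
The convergence of Byzantine resilient SVRG reduces to two separate facts. An epoch satisfies a descent inequality like that of one inexact gradient step of size $\eta B$, whatever vector the filter returns. The error of that vector is controlled by the honest messages, whatever the adversary sends. Since the first fact does not involve the filter, it can be combined with any aggregation rule whose mean squared error is known.

\begin{thebibliography}{13}

\bibitem[Alistarh et~al.(2018)]{Alistarh}
D.~Alistarh, Z.~Allen-Zhu, and J.~Li.
Byzantine stochastic gradient descent.
In \emph{NeurIPS}, 2018.

\bibitem[Fan et~al.(2021)]{Fan}
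F.~X. Fan, Y.~Ma, Z.~Dai, W.~Jing, C.~Tan, and B.~K.~H. Low.
Fault-tolerant federated reinforcement learning with theoretical guarantee.
In \emph{NeurIPS}, 2021.

\bibitem[Gorbunov et~al.(2023)]{Gorbunov}
E.~Gorbunov, S.~Horv\'ath, P.~Richt\'arik, and G.~Gidel.
Variance reduction is an antidote to Byzantines: Better rates, weaker assumptions and communication compression as a cherry on the top.
In \emph{ICLR}, 2023.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jordan et~al.(2024)]{Jordan}
P.~Jordan, F.~Gr\"otschla, F.~X. Fan, and R.~Wattenhofer.
Decentralized federated policy gradient with Byzantine fault-tolerance and provably fast convergence.
arXiv:2401.03489, 2024.

\bibitem[Kallenberg and Sztencel(1991)]{KS}
O.~Kallenberg and R.~Sztencel.
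Some dimension-free features of vector-valued martingales.
\emph{Probability Theory and Related Fields}, 88:215--247, 1991.

\bibitem[Khanduri et~al.(2019)]{Khanduri}
P.~Khanduri, S.~Bulusu, P.~Sharma, and P.~K. Varshney.
Byzantine resilient non-convex SVRG with distributed batch gradient computations.
arXiv:1912.04531, 2019.

\bibitem[Lei et~al.(2017)]{Lei}
L.~Lei, C.~Ju, J.~Chen, and M.~I. Jordan.
Non-convex finite-sum optimization via SCSG methods.
In \emph{NeurIPS}, 2017.

\bibitem[Li and Li(2018)]{LiLi}
Z.~Li and J.~Li.
A simple proximal stochastic gradient method for nonsmooth nonconvex optimization.
In \emph{NeurIPS}, 2018.

\bibitem[Li et~al.(2021)]{PAGE}
Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik.
PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization.
In \emph{ICML}, 2021.

\bibitem[Pinelis(1994)]{Pinelis}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
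\emph{Annals of Probability}, 22:1679--1706, 1994.

\bibitem[Qian et~al.(2021)]{Qian}
X.~Qian, Z.~Qu, and P.~Richt\'arik.
L-SVRG and L-Katyusha with arbitrary sampling.
\emph{Journal of Machine Learning Research}, 22(112), 2021.

\bibitem[Reddi et~al.(2016)]{Reddi}
S.~J. Reddi, A.~Hefny, S.~Sra, B.~P\'oczos, and A.~Smola.
Stochastic variance reduction for nonconvex optimization.
In \emph{ICML}, 2016.

\end{thebibliography}

\appendix
\section{}\label{app}
Subtracting a constant from $f$, we assume that $f^*=0$, so that $f\ge0$. Let $e_t=\mu_t-\nabla f(\tilde x_{t-1})$ be the error of the filtered gradient, and let $\sigma^2$ be the sum of the last two terms of \eqref{eq:main}.

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:epoch} and~\ref{lem:filter} below give, for every $t$,
\[
\E f(\tilde x_t)+\frac{\eta B}2\,\E\|\nabla f(\tilde x_t)\|^2\le\E f(\tilde x_{t-1})+\frac{\eta B}2\,\sigma^2 .
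\]
Chaining these inequalities for $t=1,\dots,T$ and using $f\ge0$, we obtain
\[
\E\|\nabla f(\tilde x_a)\|^2=\frac1T\sum_{t=1}^T\E\|\nabla f(\tilde x_t)\|^2\le\frac{2\Delta}{\eta BT}+\sigma^2=\frac{6L\Delta}{TB^{1/3}}+\sigma^2.\qedhere
\]
\end{proof}

\begin{lemma}[One epoch]\label{lem:epoch}
Conditionally on everything before Step~3 of epoch $t$,
\[
\E\Big[f(\tilde x_t)+\frac{\eta B}2\|\nabla f(\tilde x_t)\|^2\Big]\le f(\tilde x_{t-1})+\frac{\eta B}2\|e_t\|^2 .
\]
\end{lemma}

\begin{proof}
Drop the index $t$. Let the recursion \eqref{eq:update} run for all $n\ge0$, independently of $N$. Each $x_n$ is a bounded random vector, since $\|v_n\|\le\|\mu\|+L\|x_n-x_0\|$. Define
\[
h(x)=f(x)+c\|x-x_0\|^2,\qquad c=\frac{L}{3B^{1/3}}.
\]
This function is non-negative, and its gradient is $2L$-Lipschitz because $2c\le L$.

Let $\E_n$ denote expectation over $\xi_n$ alone. Put $u=x_n-x_0$, $g=\nabla f(x_n)$ and $m=\E_nv_n=g+e$. The variance of $v_n$ is at most $\E_n\|v_n-\mu\|^2\le L^2\|u\|^2$. The smoothness of $h$ therefore gives
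\[
\E_nh(x_{n+1})\le h(x_n)-\eta\langle g+2cu,m\rangle+L\eta^2\big(\|m\|^2+L^2\|u\|^2\big).
\]
Into this we substitute
\[
-\langle g,m\rangle=\tfrac12\big(\|e\|^2-\|g\|^2-\|m\|^2\big),\qquad
-2c\langle u,m\rangle\le\tfrac16\|m\|^2+6c^2\|u\|^2 .
\]
The coefficient of $\|m\|^2$ becomes $\eta(L\eta-\frac13)\le0$. The coefficient of $\|u\|^2$ becomes $6\eta c^2+L^3\eta^2=\frac{2c}{3B}+\frac c{3B}=\frac cB$. Multiplying by $B$ and using $c\|u\|^2=h(x_n)-f(x_n)$, we arrive at
\[
f(x_n)+\frac{\eta B}2\|\nabla f(x_n)\|^2\le(B+1)\,h(x_n)-B\,\E_nh(x_{n+1})+\frac{\eta B}2\|e\|^2 .
\]
Take expectations, multiply by $\Prob[N=n]=q^n/(B+1)$, and sum over $n\ge0$. The left-hand sides are non-negative and add up to the expectation in the lemma. On the right, the terms in $h$ become
\[
q^n\,\E h(x_n)-q^{n+1}\,\E h(x_{n+1}).
\]
They telescope, and since $h\ge0$, each partial sum is at most $h(x_0)=f(x_0)$. The remaining terms add up to $\frac{\eta B}2\|e\|^2$.
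\end{proof}

\begin{lemma}[Error of the filter]\label{lem:filter}
For every $t$, the set $\G_t$ is non-empty and $\E\|e_t\|^2\le\sigma^2$.
\end{lemma}

\begin{proof}
Fix the history before epoch $t$. Let $z_k=\mu_t^{(k)}-\nabla f(\tilde x_{t-1})$, so that $e_t$ is the average of the $z_k$ over $\G_t$. Let $\bar z$ be their average over $\G$, and let $R=\max_{k\in\G}\|z_k\|$. Assumption~\ref{ass:var} gives $R\le\V$.

Two majorities intersect, so a median $\mu_t^{(j)}$ at scale $r$ lies within $2r$ of an honest message. Thus $\|z_j\|\le R+2r$. This has two consequences.
\begin{itemize}
\item[(a)] Every $k\in\F_t(r)$ satisfies $\|z_k\|\le R+6r$.
\item[(b)] If $R\le r$, then $\G\subseteq\F_t(r)$. Indeed, a median exists because every honest message qualifies. Whichever median is chosen, each $k\in\G$ has $\|z_k-z_j\|\le2R+2r\le4r$.
\end{itemize}
In particular $\G\subseteq\F_t(\V)$, so $\G_t$ is never empty.

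If $R\le\rho$, then (b) gives $\G_t=\F_t(\rho)\supseteq\G$. The Byzantine nodes make up a fraction $1-|\G|/|\G_t|\le\alpha$ of this set, so $\|e_t\|\le\|\bar z\|+7\alpha\rho$ by (a). If $R>\rho$, then both scales $\rho$ and $\V$ are at most $\V$, so $\|e_t\|\le7\V$ by (a). In every outcome, therefore,
\begin{equation}\label{eq:pointwise}
\|e_t\|^2\le2\|\bar z\|^2+98\alpha^2\rho^2+49\V^2\,\mathbf 1\{R>\rho\}.
\end{equation}

The right-hand side involves only the honest samples. The vector $\bar z$ is an average of $|\G|B$ independent mean-zero vectors of norm at most $\V$, so $\E\|\bar z\|^2\le\V^2/((1-\alpha)KB)$. Lemma~\ref{lem:tail} with $\theta=\sqrt{C/B}$ and a union bound give $\Prob[R>\rho]\le2K\mathrm e^{-C/2}=\delta$. Taking expectations in \eqref{eq:pointwise} and using $49\delta\le2/(KB)$, we get
\[
\E\|e_t\|^2\le\frac{2\V^2}{(1-\alpha)KB}+\frac{98\alpha^2\V^2C}B+\frac{2\V^2}{KB}\le\sigma^2.\qedhere
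\]
\end{proof}

\begin{lemma}[Hoeffding's inequality for vectors; \citealp{Pinelis}]\label{lem:tail}
Let $X_1,\dots,X_B\in\mathbb R^d$ be independent, with $\E X_i=0$ and $\|X_i\|\le\V$, and let $S$ be their sum. For every $\theta>0$,
\[
\Prob\big[\|S\|>B\V\theta\big]\le2\mathrm e^{-B\theta^2/2}.
\]
\end{lemma}

\begin{proof}
The case $\V=0$ is trivial. Otherwise rescale the vectors so that $\V=\theta$. For a fixed $s\in\mathbb R^d$, let
\[
Y=\|s\|^2+2\langle s,X_i\rangle+\theta^2\ \ge\ \|s+X_i\|^2 .
\]
Then $Y$ lies between $(\|s\|-\theta)^2$ and $(\|s\|+\theta)^2$, and its mean is the midpoint of these two values. The function $\cosh\sqrt y=\sum_{j\ge0}y^j/(2j)!$ is increasing and convex for $y\ge0$. Bounding it by its chord gives
\[
\E\cosh\|s+X_i\|\le\E\cosh\sqrt Y\le\frac{\cosh(\|s\|-\theta)+\cosh(\|s\|+\theta)}2=\cosh\|s\|\,\cosh\theta .
\]
By independence and induction, $\E\cosh\|S\|\le(\cosh\theta)^B\le\mathrm e^{B\theta^2/2}$. Since $\cosh(B\theta^2)\ge\frac12\mathrm e^{B\theta^2}$, Markov's inequality gives the claim.
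\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:cost}]
Let $b=(1/K+\alpha^2)/\epsilon\ge1$. Take $\delta=1/(25KB)$, so that $C=2\log(50K^2B)$. Some integer $B=\tilde O(b)$ makes $\sigma^2\le\epsilon/2$, and $B=O(b)$ suffices when $\alpha=0$. With $T=\lceil12L\Delta/(\epsilon B^{1/3})\rceil$, the bound \eqref{eq:main} is at most $\epsilon$. Since $\E N_t=B$, the expected number of gradients per node is at most $2TB\le2B+24L\Delta B^{2/3}/\epsilon$. This is $\tilde O(b^{2/3}/\epsilon)$, because $b^{1/3}\le b=O(1/\epsilon)$.
\end{proof}

\end{document}
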